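# The Price of Covariance Calibration in Random-Design Prediction-Powered Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance-calibrated prediction-powered inference (CC-PPI) uses unlabeled prediction scores to adjust the weight of a generalized method of moments (GMM) criterion. We ask how many labels this adjustment is worth when the covariates are sampled. We study a linear model of fixed dimension at least two, with Gaussian errors, a small covariance ridge, and moment and nondegeneracy conditions on the covariates. The prediction error has a fixed shape and a size of $r\le\sqrt n$ noise standard deviations. One expansion gives the risk difference between the calibrated and uncalibrated fits throughout $1/n\ll r^2\ll n$. Calibration saves at most a bounded number of labels, whereas its worst-case cost has exact order $\sqrt n$, with a constant proportional to the spectral cap. For linear predictors and centered elliptical designs, with one planar exception, calibration strictly increases prediction risk throughout the range of the expansion. For these designs and any quadratic loss, a fixed smooth plug-in rule whose limiting strength is ever positive loses to no calibration at some parameter value. Gaussian designs give closed forms.

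## 1 Introduction

Prediction-powered inference combines a small labeled sample with predictions on a larger unlabeled one (Angelopoulos et al., 2023). Chen, Bai and Zhu (2026) study the complete GMM criterion for this problem and propose CC-PPI. The method moves the labeled estimate of the prediction-score covariance toward the unlabeled estimate, with strength $\lambda$ and subject to a spectral cap $\kappa$. The regular first-order limit is unchanged, so the case for the method rests on higher-order risk.

In linear regression, Chen, Bai and Zhu prove a gain for structured fixed designs and nearly exact predictions. Their experiments show that the gain can reverse, and they leave open both broader designs and a practical choice of strength. Their cap serves to keep the weight positive definite. We ask what calibration is worth, at best and at worst, under iid sampling, and what the cap does to that value. Following Hodges and Lehmann (1970), we measure the answer in observations.

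Higher-order effects of estimated GMM weights are well studied (Altonji and Segal, 1996; Newey and Smith, 2004). The skewness vector that appears below also governs the weight-estimation bias in that theory. Those expansions fix the sampling law and require a nonsingular moment covariance. A best or worst case also involves sequences along which this covariance degenerates or the cap stays active.

Within prediction-powered inference, Mani et al. (2025) determine the finite-sample cost of tuning the correction for a mean. Zhang, Ye and Li (2026) note that a linear predictor cancels from the least-squares rectifier in a linear model. Yuval and Rosset (2022) study replacing labeled second moments by unlabeled ones in the estimating equation. None of these treats a change made only to the GMM weight.

We work with Gaussian linear responses in fixed dimension, under the conditions of Section 2.3. Theorem 3.1 expands the matrix of mean squared errors for general designs and possibly nonlinear predictors, through the transition at which the cap becomes active. Theorem 3.2 shows that the largest saving is $O(1)$ labels and the largest cost is of order $\lambda^2\kappa\sqrt n$, and it identifies the constant. For linear predictors and elliptical designs, apart from one planar law, Theorem 4.1 shows that the effect on prediction risk is adverse throughout the range of the expansion. Theorem 4.3 shows that smooth plug-in tuning of a nonnegative strength cannot give a safe improvement in these designs.

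Section 2 defines the fits, Section 3 gives the general results, and Section 4 treats elliptical designs. The Supplementary Material contains all proofs.

## 2 Covariance Calibration under Random Design

### 2.1 Data and moments

The covariates $X_1,\dots,X_n,U_1,\dots,U_N\in\mathbb R^d$ are iid with law $P$, and
$$Y_i=X_i^\top\beta+\sigma Z_i,$$
where the $Z_i$ are iid $N(0,1)$ and independent of the covariates. The predictor $f$ is nonrandom. Write its error as
$$x^\top\beta-f(x)=\sigma r\,e(x),\qquad Ee(X)^2=1,\qquad 0\le r\le\sqrt n .$$
The shape $e$ is fixed and may be nonlinear. The quantities $\beta$, $\sigma$ and $r$ may depend on $n$.

Let $P_L$ and $P_U$ be the two empirical measures, with Gram matrices $A_L=P_L(xx^\top)$ and $A_U=P_U(xx^\top)$. Put $\rho=n/N$ and $n_*=nN/(n+N)$. The stacked moment is
$$\widehat g(\theta)=\begin{pmatrix}P_L\{x(x^\top\theta-y)\}\\ (P_U-P_L)\{x(x^\top\theta-f(x))\}\end{pmatrix}.$$

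### 2.2 The calibrated fit

We use the estimator of Chen, Bai and Zhu without modification. Evaluate both scores at the least-squares pilot $t$. Let $C_L$ and $C_U$ be the centered empirical covariances of $x\{x^\top t-f(x)\}$ in the two samples. Let $\widehat V$ be the labeled covariance of $x(x^\top t-y)$, and let $R$ be its labeled cross covariance with the prediction score. All divisors are sample sizes. With ridge $\eta>0$, set
$$V=\widehat V+\eta I,\quad D=C_L+\rho C_U+\eta I,\quad \mathsf S=\begin{pmatrix}V&-R\\-R^\top&D\end{pmatrix},\quad T=\begin{pmatrix}I\\-I\end{pmatrix}.$$

Let $\operatorname{clip}_\kappa$ truncate eigenvalues to $[-\kappa,\kappa]$, where $\kappa\in(0,1)$ is fixed. With $F=T^\top\mathsf S^{-1}T$, the protected update and the fit are
$$K_p=F^{-1/2}\operatorname{clip}_\kappa\{F^{1/2}(C_U-C_L)F^{1/2}\}F^{-1/2},$$
$$\widehat\beta_\lambda=\arg\min_{\theta\in\mathbb R^d}\ \widehat g(\theta)^\top(\mathsf S+\lambda TK_pT^\top)^{-1}\widehat g(\theta).$$
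Uncalibrated GMM has $\lambda=0$, and CC-PPI has $\lambda=\kappa=1/2$. The weight is positive definite for every $\lambda\in[-1,1]$. If $A_L$ is singular, all fits are set to zero.

### 2.3 Risk scale and conditions

Let $\Sigma=EXX^\top$ and $\mathcal M(\lambda)=E(\widehat\beta_\lambda-\beta)(\widehat\beta_\lambda-\beta)^\top$. The expectation covers the responses and both designs. Our object is
$$\mathcal D_n(r)=\frac{n^2}{\sigma^2}\,\Sigma^{1/2}\{\mathcal M(\lambda)-\mathcal M(0)\}\Sigma^{1/2}.$$
A quadratic loss corresponds to a nonzero matrix $Q\succeq0$. Prediction loss has $Q=I$, and Euclidean parameter loss has $Q=\Sigma^{-1}$.

Removing $j\ll n$ labels raises the leading least-squares risk $\sigma^2\operatorname{tr}Q/n$ by about $j\sigma^2\operatorname{tr}Q/n^2$. We therefore call $\operatorname{tr}(Q\mathcal D_n)/\operatorname{tr}Q$ the *cost in labels*. A negative cost is a saving.

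Let $\mathcal E\subset L^2(P)$ be the span of $e,x_1,\dots,x_d$. We use three conditions.

- **(R1)** The dimension and $P$ are fixed, $\Sigma\succ0$, and $X$ and $e(X)$ have moments of all orders. For large $n$, $E[\|A_L^{-1}\|^8;\ A_L\text{ invertible}]$ is bounded by a power of $n$.
- **(R2)** The ratio $\rho$ is bounded, and $n^{-p}\le\eta/\sigma^2\le n^{-1}$ for a fixed $p$.
- **(R3)** $d\ge2$, and $\operatorname{Var}\{X\phi(X)\}\succ0$ for every nonzero $\phi\in\mathcal E$.

The inverse-moment condition holds for Gaussian and for finitely supported designs. The ridge $\eta=n^{-2}$ of Chen, Bai and Zhu satisfies (R2) for fixed $\sigma$ and large $n$. Condition (R3) excludes an intercept, but Theorem 3.1 needs it only for very accurate predictors.

## 3 Second-Order Risk and Worst-Case Cost

### 3.1 A risk expansion across prediction errors

Put $W=\Sigma^{-1/2}X$. For $\phi\in\mathcal E$, define the centered score, its covariance and its skewness vector by
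$$H_\phi=W\phi-E(W\phi),\qquad C(\phi)=EH_\phi H_\phi^\top,\qquad b(\phi)=E\{H_\phi H_\phi^\top C(\phi)^{-1}H_\phi\}.$$
Write $H$, $C$ and $b$ for their values at $\phi=e$. Let $\dot b$ be the Jacobian of $w\mapsto b(e+w^\top W)$ at zero.

Let $\mathbb G$ be the centered Gaussian process with covariance $\operatorname{Cov}_P$, applied entrywise, and set
$$\mathsf G=\mathbb G(WW^\top),\qquad \mathsf K=\mathbb G(HH^\top),\qquad \mathsf y=C^{-1}\mathbb G(H).$$
With $\operatorname{sym}M=M+M^\top$, define
$$\mathcal A=\operatorname{sym}\{E(\mathsf K\mathsf y\mathsf y^\top\mathsf G)-\dot b\},\qquad \mathcal B=E(\mathsf K\mathsf y\mathsf y^\top\mathsf K),$$
$$\Psi(z)=z^{-1}E\{\operatorname{clip}_1(z\mathsf K)\,\mathsf y\mathsf y^\top\operatorname{clip}_1(z\mathsf K)\},\qquad z>0 .$$
These objects depend only on $P$ and $e$.

**Theorem 3.1 (Risk expansion).** *Assume (R1)–(R3) and fix $\lambda\in[-1,1]$. If $nr^2\to\infty$ and $r^2/n\to0$, then*
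$$\mathcal D_n(r)=\lambda\mathcal A+\lambda^2\kappa\sqrt{n_*}\;\Psi\!\left(\frac{r^2}{\kappa\sqrt{n_*}}\right)+o\{1+\min(r^2,n/r^2)\}.\tag{3.1}$$
*For fixed $r>0$, the limit is $\lambda\mathcal A+\lambda^2r^2\mathcal B$. When $r\ge n^{-1/3}$, condition (R3) can be replaced by $C\succ0$, which allows an intercept and $d=1$.*

For fixed $r$, calibration moves the standardized fit by about $-\lambda r\mathsf K\mathsf y/n$. The mean of this movement depends on the pilot and produces $-\dot b$, as in the risk identity of Stein (1981). The uncalibrated fit already contains the displacement $-\mathsf G\mathsf y/(nr)$, and its product with the new movement gives the rest of $\mathcal A$. The square of the movement gives $\mathcal B$. This last cost grows like $r^2$ until the cap intervenes at $r^2\asymp\sqrt n$.

For $d=1$ and a linear predictor, the definition gives $\mathcal A=4E(W^2-1)^3/E(W^2-1)^2$. If $X\in\{0,\pm1\}$ is nonzero with probability $\pi\in(0,1)$, then $\mathcal A=4(1-2\pi)/\pi$. At exact prediction, Chen, Bai and Zhu find conditional gains for sparse designs of this type and losses for dense ones. Under iid sampling with $n^{-1/3}\le r\ll1$, both signs are reversed.

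### 3.2 Largest saving and largest cost

The next result includes exact and nearly exact predictions.

**Theorem 3.2 (Bounded saving and square-root cost).** *Assume (R1)–(R3) and fix $\lambda\in(0,1]$.*

*(i) There is a constant $c$ such that $\mathcal D_n(r)\succeq-cI$ for all large $n$ and all $0\le r\le\sqrt n$.*

*(ii) For every nonzero $Q\succeq0$,*
$$\frac1{\sqrt{n_*}}\sup_{0\le r\le\sqrt n}\operatorname{tr}\{Q\mathcal D_n(r)\}\longrightarrow\lambda^2\kappa\max_{z>0}\operatorname{tr}\{Q\Psi(z)\}\in(0,\infty).$$

Part (i) depends on a cancellation. When $r\asymp n^{-1/2}$, the loss difference contains a term of order $\sqrt n$ labels. That term is odd in the discrepancy between the labeled and unlabeled designs. It can survive conditioning on the designs, but its average over them is bounded.

Part (ii) applies to every linear contrast. The worst case has $r\asymp n^{1/4}$, as happens for a fixed imperfect predictor and noise variance of order $n^{-1/2}$. The cap, which is absent from the fixed-$r$ limit, determines this cost. For example, $(\lambda,\kappa)=(1/2,1/2)$ and $(1,1/4)$ allow the same relative change in the weight. The second pair has twice the limiting worst-case cost.

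## 4 The Sign of the Effect in Elliptical Regression

Let $f(x)=x^\top\alpha$, and write the standardized mismatch as
$$\mu=\Sigma^{1/2}(\beta-\alpha)/\sigma=rv,\qquad\|v\|=1 .$$
Then $e(X)=v^\top W$. We replace (R3) by the following condition, which implies it.

- **(E)** $d\ge2$ and $W$ is spherically symmetric. If $d=2$, then $\|W\|$ is not constant.

### 4.1 Prediction risk

**Theorem 4.1 (Calibration increases prediction risk).** *Assume (R1), (R2) and (E), with a linear predictor, and fix $\lambda\in(0,1]$. Then*
$$\operatorname{tr}\mathcal A\ge2\,(E\|W\|^4-2d)>0 .$$
*There is a constant $m_0$ such that, for every direction $v$,*
$$E\|\Sigma^{1/2}(\widehat\beta_\lambda-\beta)\|^2>E\|\Sigma^{1/2}(\widehat\beta_0-\beta)\|^2\qquad\text{whenever}\qquad \frac{m_0}n\le r^2\le\frac n{m_0}.$$
*The constant depends only on $P$, $\lambda$, $\kappa$ and the bounds in (R2).*

In these designs $b=sv$ for a constant $s>0$. On average, calibration therefore shrinks the fit linearly toward $\alpha$, which would ordinarily help when the mismatch is small. However, uncalibrated GMM already moves toward $\alpha$. In prediction risk, the product of the two mean movements cancels the variance saving exactly, whatever the radial law. The remaining terms come from dependence between their fluctuations, and spherical symmetry makes their sum positive.

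There is no conflict with the linear improvement theorems of Chen, Bai and Zhu. Those results condition on the designs and concern a neighborhood of exact prediction. Their multiparameter result also lets $\sigma\to0$ at a fixed ridge, which is outside (R2).

### 4.2 Gaussian designs

**Theorem 4.2 (Closed forms).** *Let $X\sim N(0,\Sigma)$ with $d\ge2$, and let the predictor be linear. Then*
$$\mathcal A=4(d+1)^2\,vv^\top-2d\,(I-vv^\top),$$
$$\mathcal B=(4d^2+22d+34)\,vv^\top+(3d+11)(I-vv^\top).$$
*Moreover, $\max_z\operatorname{tr}\Psi(z)$ lies between two absolute positive multiples of $d^{3/2}$.*

For $1/n\ll r^2\ll1$, calibration thus moves risk into the direction of the prediction error. It saves $2d\lambda$ labels on each orthogonal contrast and costs $4(d+1)^2\lambda$ labels along $v$. The limiting cost under loss $Q$ is negative exactly when
$$\frac{v^\top Qv}{\operatorname{tr}Q}<\frac{d}{(2d+1)(d+2)} .$$
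The right side is less than half the directional average $1/d$. Under prediction loss, the worst-case cost is of order $\lambda^2\kappa\sqrt{dn_*}$ labels, with $n\to\infty$ at each fixed $d$.

Table 1 evaluates the fixed-$r$ limit for the simulation law of Chen, Bai and Zhu. That law has $\Sigma_{ij}=0.6^{|i-j|}$ and $\beta-\alpha$ proportional to the vector of ones. Euclidean loss gives this direction little weight, so the two losses can rank the fits differently.

**Table 1.** Limiting cost in labels at $\lambda=1/2$. Entries are rounded evaluations of Theorem 4.2, not simulations.

| $d$ | Euclidean loss | Prediction loss |
|---|---|---|
| 2 | $2.0+8.1r^2$ | $8.0+13.9r^2$ |
| 5 | $-1.9+8.7r^2$ | $10.4+17.4r^2$ |
| 10 | $-6.2+12.6r^2$ | $15.2+25.6r^2$ |
| 20 | $-14.0+21.1r^2$ | $25.1+42.8r^2$ |

### 4.3 Plug-in strengths

One might estimate the mismatch and calibrate only where the limit is favorable. Consider a rule
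$$\widehat\lambda=\ell(t-\alpha,\widehat\sigma^2,A_L)\in[-1,1],$$
where $\widehat\sigma^2$ is the residual variance. The function $\ell$ does not depend on $n$ and is continuously differentiable wherever its first argument is nonzero. For fixed $\sigma$, put $\ell_0(\mu)=\ell(\sigma\Sigma^{-1/2}\mu,\sigma^2,\Sigma)$. Define $\mathcal D_n$ with $\widehat\beta_{\widehat\lambda}$ in place of $\widehat\beta_\lambda$.

**Theorem 4.3 (No safe positive plug-in strength).** *Assume (R1), (R2) and (E), with a linear predictor. For every nonzero $Q\succeq0$ and fixed $\mu\ne0$,*
$$\operatorname{tr}(Q\mathcal D_n)\longrightarrow\ell_0(\mu)\operatorname{tr}(Q\mathcal A)+\ell_0(\mu)^2r^2\operatorname{tr}(Q\mathcal B)-2s\,\mu^\top Q\nabla\ell_0(\mu).\tag{4.1}$$
*If $\ell_0$ is positive at some nonzero point, then this limit is strictly positive at some $\mu\neq0$.*

The last term in (4.1) is the effect of selection, and it has the same order as the available gain. A rule must switch calibration off before the mismatch becomes unfavorable, and it pays for doing so. The proof uses a differential inequality, in the manner of second-order admissibility arguments (Ghosh and Sinha, 1981).

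The sign restriction matters. For Gaussian designs, take $\widehat\lambda=-1/\{7(1+\widehat r^2)\}$, where $\widehat r^2=(t-\alpha)^\top A_L(t-\alpha)/\widehat\sigma^2$. This rule makes (4.1) negative under prediction loss at every $\mu\ne0$. It moves the covariance in the direction opposite to CC-PPI.

## 5 Discussion

Under the stated conditions, the possible benefit and the possible harm of calibration have different orders. The benefit is a bounded number of labels, while the harm can reach a multiple of $\sqrt n$ set by the cap. For the elliptical designs of Section 4, prediction risk increases once a linear predictor is more than a bounded number of standard errors from the truth, up to $r^2=n/m_0$.

We bound the effect for $r=O(n^{-1/2})$ but do not determine its sign there. The response model is correctly specified, so predictors that explain a nonlinear response mean are not covered. Neither are logistic models or growing dimension. Theorem 4.3 does not cover selectors that react to the realized discrepancy between the two designs, such as those based on unbiased risk estimation.

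# Supplementary Material

Section S1 gives an exact formula for the fit and the basic bounds. Sections S2 and S3 prove the general theorems, and Sections S4 and S5 prove the results of Section 4. The letter $c$ denotes a positive constant that may change between occurrences. Pilot–residual independence and the Lipschitz property of clipping are also used by Chen, Bai and Zhu.

## S1 Exact fit and basic bounds

### S1.1 Normalization

Replace $X$ by $W$, and divide $Y$ and $f$ by $\sigma$. The moments transform linearly and $\mathsf S$ transforms by congruence. So does $K_p$, because $K_p=F^{-1}\operatorname{clip}_\kappa\{F(C_U-C_L)\}$ as a matrix function. We may therefore take $\Sigma=I$ and $\sigma=1$, with each ridge block replaced by $\Lambda=\eta\sigma^{-2}\Sigma^{-1}$. We use only $\|\Lambda\|\le c/n$ and $\|\Lambda^{-1}\|\le cn^p$.

Put $\varepsilon=n^{-1/2}$ and $a=\sqrt{1+\rho}$, so that $n_*^{-1/2}=a\varepsilon$. Define
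$$u=\sqrt n\,(t-\beta),\qquad\phi(x)=x^\top t-f(x)=re(x)+\varepsilon x^\top u,\qquad\tau=\|\phi\|_{L^2(P)} .$$
Let $\widehat Z$ be the least-squares residual vector. Given the designs, $u\sim N(0,A_L^{-1})$ is independent of $\widehat Z$, and $\widehat Z$ is symmetric. We have
$$V=P_L(xx^\top\widehat Z^2)+\Lambda,\qquad R=R(\phi)=-P_L(xx^\top\widehat Z\phi).$$

### S1.2 The exact displacement

Write $m=(P_U-P_L)(x\phi)$, $J=A_L^{-1}(A_U-A_L)$ and $\bar J=I+J$. Set
$$\Gamma=VJ+R,\qquad\mathsf M_\lambda=J^\top VJ+J^\top R+R^\top J+D+\lambda\bar J^\top K_p\bar J .$$
Let $\mathsf N=(-J^\top,I)^\top$ and $\mathsf S_\lambda=\mathsf S+\lambda TK_pT^\top$. The columns of $\mathsf N$ span the orthogonal complement of the range of the moment Jacobian. Also $\mathsf N^\top\widehat g(\theta)=m$ for every $\theta$, and $\mathsf N^\top\mathsf S_\lambda\mathsf N=\mathsf M_\lambda$.

The normal equations put $\mathsf S_\lambda^{-1}\widehat g(\widehat\beta_\lambda)$ in the range of $\mathsf N$. Hence $\widehat g(\widehat\beta_\lambda)=\mathsf S_\lambda\mathsf N\mathsf M_\lambda^{-1}m$. The first block of this identity reads
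$$\widehat\beta_\lambda-t=-A_L^{-1}(\Gamma+\lambda K_p\bar J)\mathsf M_\lambda^{-1}m .$$
Thus $\zeta=\widehat\beta_0-t$ and $\delta=\widehat\beta_\lambda-\widehat\beta_0$ satisfy
$$\zeta=-A_L^{-1}\Gamma\mathsf M_0^{-1}m,\qquad\delta=-\lambda A_L^{-1}(I-\Gamma\mathsf M_0^{-1}\bar J^\top)K_p\bar J\mathsf M_\lambda^{-1}m.\tag{S1}$$
Given the designs and residuals, these depend on $u$ only through $\phi$.

### S1.3 Localization

Let $\mathcal P$ be the finite-dimensional space spanned by the constants and products of at most four members of $\mathcal E$. Fix a norm on its dual. Define
$$\Xi=1+\sqrt n\Big\{\|P_L-P\|_{\mathcal P}+\|P_U-P\|_{\mathcal P}+\|V-I\|+\sup_{\psi\in\mathcal E,\ \|\psi\|=1}\|R(\psi)\|+|\widehat\sigma^2-1|\Big\}.$$
This is a function of the designs and residuals, and it is even in $\widehat Z$.

Every moment of $\Xi$ is bounded in $n$. For the empirical means and $\widehat\sigma^2$, this follows from moment inequalities for iid sums. Each entry of $R(\psi)$ is conditionally centered Gaussian with variance at most $n^{-1}P_L(\|x\|^4\psi^2)$. For $V$, put $\Delta=\|Z-\widehat Z\|$, whose square is conditionally chi-square with at most $d$ degrees of freedom. Cauchy–Schwarz gives
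$$\sqrt n\,\|P_L\{xx^\top(\widehat Z^2-Z^2)\}\|\le2\Delta\{P_L(\|x\|^4Z^2)\}^{1/2}+\Delta^2(P_L\|x\|^4)^{1/2},$$
and $P_L(xx^\top Z^2)$ is an iid average with mean $I$.

Let $\mathcal G=\{\Xi\le n^{1/10},\ \|u\|\le n^{1/10}\}$. The first constraint gives $A_L\succeq I/2$ for large $n$. Therefore $\Pr(\mathcal G^c)$ is smaller than every power of $1/n$.

Comparing the criterion at $\widehat\beta_\lambda$ with its value at $t$ gives, uniformly in $|\lambda|\le1$,
$$\|A_L(\widehat\beta_\lambda-t)\|^2\le\frac{1+\kappa}{1-\kappa}\,\|\mathsf S\|\,\|\Lambda^{-1}\|\,\|m\|^2 .$$
By (R1), (R2) and $r\le\sqrt n$, the estimation errors have polynomially bounded fourth moments on the event that $A_L$ is invertible. Off that event the fits coincide. Writing $E_{\mathcal G}$ for expectation restricted to $\mathcal G$, we obtain, uniformly in $r$,
$$\mathcal D_n(r)=n^2E_{\mathcal G}\big[\delta\delta^\top+\operatorname{sym}\{\delta(\varepsilon u+\zeta)^\top\}\big]+o(1).\tag{S2}$$

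The conditional law of $u$ and the event $\mathcal G$ are invariant under $u\mapsto-u$. For each function $\chi$ of $\phi$, the designs and the residuals used below, it follows that
$$E_{\mathcal G}\{\chi(\phi)u^\top\}=E_{\mathcal G}\big[\{\chi(\phi)-\chi(re)\}u^\top\big].\tag{S3}$$

### S1.4 Orders of the blocks

Write $O_*(x)$ for a quantity whose norm on $\mathcal G$ is at most $cx(\Xi+\|u\|)^c$. An $O_*(1)$ quantity has bounded moments of all orders on $\mathcal G$. For such quantities, convergence in law implies convergence of expectations.

Let $\mathbb G_n=\sqrt{n_*}(P_U-P_L)$, restricted to $\mathcal P$. It has the same covariance as $\mathbb G$ and converges to $\mathbb G$ in law. Put
$$\mathsf G_n=\mathbb G_n(xx^\top),\qquad\mathsf h_n(\phi)=\mathbb G_n(H_\phi),\qquad\mathsf K_n(\phi)=\mathbb G_n(H_\phi H_\phi^\top).$$
Then $A_U-A_L=a\varepsilon\mathsf G_n$ and $m=a\varepsilon\mathsf h_n(\phi)$ exactly. Since $C_L=P_L(H_\phi H_\phi^\top)-(P_LH_\phi)(P_LH_\phi)^\top$, and similarly for $C_U$,
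$$\begin{gathered}A_L=I+O_*(\varepsilon),\qquad V=I+O_*(\varepsilon),\qquad R=O_*(\varepsilon\tau),\\ D=a^2C(\phi)+\Lambda+O_*(\varepsilon\tau^2),\qquad C_U-C_L=a\varepsilon\mathsf K_n(\phi)+O_*(\varepsilon^2\tau^2).\end{gathered}\tag{S4}$$
Each factor $\varepsilon$ in these errors carries just one factor $\Xi$, and $\varepsilon\Xi\to0$ uniformly on $\mathcal G$. Each error is a homogeneous polynomial in $\phi$ whose coefficients obey the displayed bound. Its derivative in $\phi$ therefore obeys that bound divided by $\tau$.

By (R3) and compactness of the unit sphere of $\mathcal E$, we have $C(\phi)\succeq c\tau^2I$. Hence $\|V^{-1/2}RD^{-1/2}\|\le c\varepsilon\Xi$ on $\mathcal G$, and
$$(1-c\varepsilon\Xi)(V^{-1}+D^{-1})\preceq F\preceq(1+c\varepsilon\Xi)(V^{-1}+D^{-1}).\tag{S5}$$

## S2 Bounded prediction error

**Proposition S2.1.** *Assume (R1)–(R3) and fix $r_1<\infty$. Then $\mathcal D_n(r)=O(1)$ uniformly in $0\le r\le r_1$. If also $nr^2\to\infty$, then $\mathcal D_n(r)=\lambda\mathcal A+\lambda^2r^2\mathcal B+o(1)$.*

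The proof occupies the next three subsections.

### S2.1 Expansion of the two displacements

On $\mathcal G$, $\tau$ is bounded. By (S4) and (S5), $\|F\|\,\|C_U-C_L\|\le c\varepsilon\Xi$. For large $n$ the cap is therefore inactive, and $K_p=C_U-C_L$.

Define
$$\mathsf L=C(\phi)+\varepsilon^2\mathsf G_n^2+a^{-2}\Lambda,\qquad\omega=\min(1,\varepsilon/\tau),\qquad\bar\omega=\min(1,\varepsilon/r).$$
Then $\|\mathsf L^{-1/2}\|\le c/\tau$ and $\|\varepsilon\mathsf G_n\mathsf L^{-1/2}\|\le1$. Together these give $\varepsilon\mathsf G_n\mathsf L^{-1/2}=O_*(\omega)$. Also $\varepsilon\le c\omega$, because $\tau$ is bounded.

We have $J^\top VJ=a^2\varepsilon^2\mathsf G_n\{I+O_*(\varepsilon)\}\mathsf G_n$. Applying (S4) to the other terms of $\mathsf M_\lambda$ gives
$$\mathsf L^{-1/2}(\mathsf M_\lambda-a^2\mathsf L)\mathsf L^{-1/2}=O_*(\varepsilon),\tag{S6}$$
with norm at most $c\varepsilon\Xi$. Suppress the argument $\phi$. The resolvent identity yields
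$$A_L^{-1}\Gamma\mathsf M_0^{-1}=a^{-1}\varepsilon\mathsf G_n\mathsf L^{-1}+a^{-2}R\mathsf L^{-1}+O_*(\varepsilon\omega/\tau),$$
$$K_p\bar J\mathsf M_\lambda^{-1}m=\varepsilon^2\mathsf K_n\mathsf L^{-1}\mathsf h_n+O_*(\varepsilon^3\tau).$$
Substitution in (S1) gives $\zeta=\zeta_1+\zeta_2+O_*(\varepsilon^2\omega)$ and $\delta=\delta_1+\delta_2+\delta_3$, where
$$\begin{aligned}\zeta_1&=-\varepsilon^2\mathsf G_n\mathsf L^{-1}\mathsf h_n=O_*(\varepsilon\omega),\\ \zeta_2&=-a^{-1}\varepsilon R\mathsf L^{-1}\mathsf h_n=O_*(\varepsilon^2),\\ \delta_1&=-\lambda\varepsilon^2\mathsf K_n\mathsf L^{-1}\mathsf h_n=O_*(\varepsilon^2\tau),\\ \delta_2&=\lambda a^{-1}\varepsilon^3\mathsf G_n\mathsf L^{-1}\mathsf K_n\mathsf L^{-1}\mathsf h_n=O_*(\varepsilon^2\omega),\\ \delta_3&=O_*(\varepsilon^3).\end{aligned}\tag{S7}$$

The remainder $\delta_3$ is a finite sum of products of the blocks in (S4) and the inverses of $\mathsf L$, $\mathsf M_0$ and $\mathsf M_\lambda$. Let $\partial$ denote a unit directional derivative in $\phi$. By Section S1.4,
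$$\mathsf L^{-1/2}(\partial\mathsf L)\mathsf L^{-1/2}=O_*(1/\tau),\qquad\mathsf L^{-1/2}\{\partial(\mathsf M_\lambda-a^2\mathsf L)\}\mathsf L^{-1/2}=O_*(\varepsilon/\tau).$$
Differentiating any factor thus divides its bound by $\tau$. The product rule gives
$$\partial\delta_1=O_*(\varepsilon^2),\qquad\partial\delta_3=O_*(\varepsilon^3/\tau).\tag{S8}$$

If $\varepsilon\|u\|\le r/2$, then $\tau\ge r/2$ along the segment from $re$ to $\phi$. Otherwise $1\le(1+2\|u\|)\bar\omega$. Using (S8) in the first case and (S7) in the second, we find
$$\omega=O_*(\bar\omega),\qquad\delta_3(\phi)-\delta_3(re)=O_*(\varepsilon^3\bar\omega).$$
By (S3), the product of $\delta_3$ with $\varepsilon u+\zeta$ has expectation $O(\varepsilon^4\bar\omega)$. The product $(\delta_1+\delta_2)\zeta_2^\top$ is odd in $\widehat Z$ and has expectation zero. Hence
$$E_{\mathcal G}\{\delta(\varepsilon u+\zeta)^\top\}=E_{\mathcal G}\{(\delta_1+\delta_2)(\varepsilon u+\zeta_1)^\top\}+O(\varepsilon^4\bar\omega).\tag{S9}$$

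### S2.2 Cancellation over the designs

Write $\Phi(\mathbb G_n,u)=\delta_2(\varepsilon u+\zeta_1)^\top\mathbf 1\{\|u\|\le n^{1/10}\}$. The formulas in (S7) define $\Phi(g,u)$ for every linear functional $g$ on $\mathcal P$. Under $g\mapsto-g$, the term $\delta_2$ changes sign and $\zeta_1$ does not. Thus $\Phi$ is odd in $g$.

Differentiation in $g$ gives $\|\partial_g(\varepsilon\mathsf G_n\mathsf L^{-1})\|\le c\varepsilon/\tau^2$ and $\|\partial_g\mathsf L^{-1}\|\le c\varepsilon/\tau^3$. With $w=1+\|g\|+\|u\|$, we therefore have, for all $g$ and $u$,
$$\|\Phi(g,u)\|\le c\,\varepsilon^3\bar\omega\,w^c,\qquad\|\partial_g\Phi(g,u)\|\le c\,\varepsilon^3(\varepsilon/\tau)\,w^c.\tag{S10}$$

First replace $u$ by an independent $u^\circ\sim N(0,I)$. On $\{\Xi\le n^{1/10}\}$, the chi-square divergence of $N(0,A_L^{-1})$ from $N(0,I)$ is at most $c\varepsilon^2\Xi^2$. By Cauchy–Schwarz and (S10), the replacement changes the expectation by $O(\varepsilon^4\bar\omega)$. The restriction on $\Xi$ can then be removed at smaller cost.

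Next we use the following result of Bonis (2020). For iid centered vectors of fixed dimension with finite fourth moments, the normalized sum of $n$ terms is within $cn^{-1/2}$, in quadratic Wasserstein distance, of the Gaussian vector with the same covariance. Applied to both samples, it gives a coupling, independent of $u^\circ$, with $E\|\mathbb G_n-\mathbb G\|^2\le c\varepsilon^2$. By (S10),
$$\|E\Phi(\mathbb G_n,u^\circ)-E\Phi(\mathbb G,u^\circ)\|\le c\,\varepsilon^4E\{(1+\|u^\circ\|)^c\,\varepsilon/\tau\},$$
where $\tau$ is evaluated at $u^\circ$.

Projection on the linear functions gives $\tau/\varepsilon\ge\|u^\circ+(r/\varepsilon)E(Xe)\|$. Since $d\ge2$, the moment $E(\varepsilon/\tau)^{3/2}$ is bounded uniformly in $r$. Moreover, $\varepsilon/\tau\le2\varepsilon/r$ unless $\|u^\circ\|>r/(2\varepsilon)$. Hölder's inequality and the Gaussian tail bound show that the last expectation is at most $c\bar\omega$.

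Finally, $E\Phi(\mathbb G,u^\circ)=0$ by oddness. We conclude that
$$E_{\mathcal G}\{\delta_2(\varepsilon u+\zeta_1)^\top\}=O(\varepsilon^4\bar\omega).\tag{S11}$$

### S2.3 The leading terms

Equations (S2), (S3), (S7), (S9) and (S11) give
$$\mathcal D_n(r)=n^2E_{\mathcal G}\Big[\delta_1\delta_1^\top+\operatorname{sym}\big\{\delta_1\zeta_1^\top+(\delta_1(\phi)-\delta_1(re))\,\varepsilon u^\top\big\}\Big]+O(\bar\omega)+o(1).$$
Each of the three products is $O_*(\varepsilon^4)$, by (S7), (S8) and $\tau\omega\le\varepsilon$. This proves the uniform bound.

Now let $\varepsilon/r\to0$, and write $e_w=e+x^\top w$. By homogeneity, $\delta_1(re_w)=-\lambda\varepsilon^2r\chi_n(w)$, where
$$\chi_n(w)=\mathsf K_n(e_w)\big\{C(e_w)+r^{-2}(\varepsilon^2\mathsf G_n^2+a^{-2}\Lambda)\big\}^{-1}\mathsf h_n(e_w).$$
The observed $\phi$ corresponds to $w=\varepsilon u/r\to_p0$. On a fixed ball around zero, $\chi_n$ converges in law in $C^1$ to
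$$\chi(w)=\mathbb G(H_{e_w}H_{e_w}^\top)\,C(e_w)^{-1}\,\mathbb G(H_{e_w}).$$
Jointly, $u$ converges to an independent $u^\circ\sim N(0,I)$. The function $\chi$ is a quadratic form in $\mathbb G$ with smooth coefficients. It satisfies $\chi(0)=\mathsf K\mathsf y$ and $E\chi(w)=b(e_w)$, so $E\chi'(0)=\dot b$. Consequently
$$n^2r^{-2}\delta_1\delta_1^\top\Rightarrow\lambda^2\mathsf K\mathsf y\mathsf y^\top\mathsf K,\qquad n^2\delta_1\zeta_1^\top\Rightarrow\lambda\mathsf K\mathsf y\mathsf y^\top\mathsf G,$$
$$n^2\{\delta_1(\phi)-\delta_1(re)\}\varepsilon u^\top\Rightarrow-\lambda\chi'(0)u^\circ u^{\circ\top}.$$
All three left sides are $O_*(1)$, so their expectations converge. This proves Proposition S2.1. ∎

## S3 Large prediction error and the spectral cap

Put $k=\min(r,\sqrt n/r)$ and $z=r^2/(\kappa\sqrt{n_*})$.

**Proposition S3.1.** *Assume (R1), (R2) and $C\succ0$. Uniformly in $1\le r\le\sqrt n$, we have $\mathcal D_n(r)\succeq-cI$ and $\mathcal D_n(r)=O(k^2)$. If $k\to\infty$, then $\mathcal D_n(r)=\lambda^2\kappa\sqrt{n_*}\,\Psi(z)+o(k^2)$.*

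*Proof.* Here $\phi/r=e+O_*(\varepsilon)$, and $\phi/r\to e$ uniformly on $\mathcal G$. Hence $C(\phi)\succeq cr^2I$, and (S5) holds. The eigenvalues of $F$ stay between positive constants, and $F=I+O_*(\varepsilon+r^{-2})$. Since $\mathsf S^{-1/2}(\partial\mathsf S)\mathsf S^{-1/2}=O_*(1/r)$, we also have $\partial F=O_*(1/r)$.

Clipping is the Frobenius projection onto a convex set containing zero, so it is nonexpansive. The matrix $C_U-C_L$ is $O_*(\varepsilon r^2)$ and has derivative $O_*(\varepsilon r)$. Thus $K_p=O_*\{\min(\varepsilon r^2,1)\}$, and its Lipschitz constant along the segment from $re$ to $\phi$ is $O_*(\varepsilon r)$.

By (S4), $\mathsf M_\lambda=a^2r^2\{C+O_*(\varepsilon)\}$, while $\Gamma$ and $m$ are $O_*(\varepsilon r)$. Their Lipschitz constants obey the corresponding size bounds divided by $r$. With $\mathsf y_n=C^{-1}\mathsf h_n(e)$, equation (S1) gives
$$\zeta=O_*(\varepsilon^2),\qquad n\delta=-\lambda\sqrt{n_*}\,r^{-1}K_p\mathsf y_n+O_*(\varepsilon k)=O_*(k),\qquad\delta(\phi)-\delta(re)=O_*(\varepsilon^3).$$
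By (S2) and (S3),
$$\mathcal D_n(r)=n^2E_{\mathcal G}\{(\delta+\zeta)(\delta+\zeta)^\top-\zeta\zeta^\top\}+O(1)=n^2E_{\mathcal G}(\delta\delta^\top)+O(k).$$
The first expression gives the lower bound. The second gives $\mathcal D_n=O(k^2)$.

Suppose $k\to\infty$, and put $\bar z=\min(z,1)$. Then $F\to_pI$ and $C_U-C_L=\kappa z\mathsf K_n(e)+O_*(\varepsilon^2r^2)$. Because $r^2/n\to0$, we have $\varepsilon^2r^2=o(\bar z)$. Hence
$$\frac{K_p}{\kappa\bar z}=F^{-1/2}\,\bar z^{-1}\operatorname{clip}_1\{zF^{1/2}\mathsf K_n(e)F^{1/2}\}\,F^{-1/2}+o_p(1).$$
Pass to a subsequence on which $z\to z_\infty\in[0,\infty]$. If $z_\infty$ is finite, continuous mapping shows that $(K_p/(\kappa\bar z),\mathsf y_n)$ and $(\bar z^{-1}\operatorname{clip}_1(z\mathsf K),\mathsf y)$ have the same limit in law.

The same holds for $z_\infty=\infty$, with limit $(\operatorname{sign}\mathsf K,\mathsf y)$. Indeed, $\mathsf K_n(e)$ lies in the linear span of the support of $HH^\top-C$. The matrix $\mathsf K$ is a nondegenerate Gaussian element of this span, so it almost surely has the maximal rank there. Nearby members of the span, and their congruences by matrices near $I$, have the same rank. Their nonzero eigenvalues stay away from zero, so continuous mapping again applies.

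Since $K_p/(\kappa\bar z)=O_*(1)$, expectations converge, and
$$n^2E_{\mathcal G}(\delta\delta^\top)=\lambda^2\kappa^2n_*r^{-2}\{z\Psi(z)+o(\bar z^2)\}.$$
Finally, $\kappa^2n_*r^{-2}z=\kappa\sqrt{n_*}$ and $n_*r^{-2}\bar z^2\asymp k^2$. ∎

*Proof of Theorem 3.1.* It suffices to consider subsequences on which $r$ is bounded or tends to infinity. Dominated convergence gives $\Psi(z)/z\to\mathcal B$ as $z\to0$. For bounded $r$, Proposition S2.1 is therefore (3.1). If $r\to\infty$, then $k\to\infty$, and Proposition S3.1 gives (3.1) because $\lambda\mathcal A=o(k^2)$.

Condition (R3) was used only to obtain $C(\phi)\succeq c\tau^2I$ and to integrate $\varepsilon/\tau$ in Section S2.2. If $r\ge n^{-1/3}$, then $\phi/r\to e$ uniformly on $\|u\|\le n^{1/10}$. Both bounds then hold on that set under $C\succ0$ alone, and $\Phi$ vanishes outside it. ∎

*Proof of Theorem 3.2.* Part (i) follows from the two propositions.

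For part (ii), $\Psi$ is continuous and $\|\Psi(z)\|\le c\min(z,1/z)$, so the maximum is attained. Along sequences with bounded $k$, the propositions give $\mathcal D_n=O(1)$. Along sequences with $k\to\infty$, Proposition S3.1 applies, and $k^2\le\sqrt n$. This proves the upper limit. Choosing $r^2=\kappa z\sqrt{n_*}$ at a maximizing $z$ gives the lower limit.

To prove positivity, let $H'$ be an independent copy of $H$. Isserlis' formula for Gaussian fourth moments gives
$$\mathcal B=bb^\top+E\{(HH^\top-C)C^{-1}(HH^\top-C)\}+E\{(H^\top C^{-1}H')^2HH'^\top\}.\tag{S12}$$
All three terms are positive semidefinite, the last because $(h^\top C^{-1}h')^2$ is a positive semidefinite kernel. If the middle term annihilates $x\ne0$, then $H(H^\top x)=Cx\ne0$ almost surely. This confines $H$ to a line, contrary to (R3). Hence $\mathcal B\succ0$, and $\Psi(z)\succ0$ for small $z$. ∎

## S4 Elliptical and Gaussian designs

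### S4.1 Moment identities

Rotate so that $v$ is the first coordinate vector. The rotation preserves the bounds on $\Lambda$, so the preceding results hold uniformly in $v$. Put $\gamma_4=EW_1^4/3$ and $\gamma_6=EW_1^6/15$. By spherical symmetry, all moments of orders four and six are the standard Gaussian moments multiplied by $\gamma_4$ and $\gamma_6$, respectively. Jensen's inequality and Cauchy–Schwarz applied to $\|W\|^2$ give
$$\gamma_4\ge\frac d{d+2}\ge\frac12,\qquad(d+4)\gamma_6\ge(d+2)\gamma_4^2 .\tag{S13}$$

Here $H=(W_1^2-1,W_1W_2,\dots,W_1W_d)^\top$, and $C=\operatorname{diag}(c_1,\gamma_4,\dots,\gamma_4)$ with $c_1=3\gamma_4-1>0$. This verifies (R3). Up to permutation of the indices, the only third moments of $H$ that can be nonzero are
$$T_1=EH_1^3=15\gamma_6-9\gamma_4+2,\qquad T_2=EH_1H_j^2=3\gamma_6-\gamma_4\quad(j>1).$$
By (S13),
$$T_1\ge(2\gamma_4-1)(5\gamma_4-2)\ge0,\qquad T_2\ge\gamma_4\Big\{\frac{3E\|W\|^4}{d(d+4)}-1\Big\}>0,$$
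where strictness follows from (E).

Rotation equivariance and homogeneity give $b(w^\top W)=sw$ for all $w\ne0$, with
$$s=T_1/c_1+(d-1)T_2/\gamma_4>0 .$$
Thus $\dot b=sI$. Symmetry also gives $\mathcal A=a_\parallel vv^\top+a_\perp(I-vv^\top)$ for two constants $a_\parallel$ and $a_\perp$.

### S4.2 Proof of Theorem 4.1

Put $\mathsf h=\mathbb G(H)=\mathsf Gv$. Then $v^\top\mathsf G\mathsf y=\mathsf h^\top C^{-1}\mathsf h\sim\chi^2_d$. The conditional mean $E(v^\top\mathsf K\mathsf y\mid\mathsf h)$ is a quadratic form in $\mathsf h$ with mean $s$. Its product with this chi-square variable has mean $(d+2)s$. Therefore
$$a_\parallel=2(d+1)s>0.\tag{S14}$$

Isserlis' formula splits $\operatorname{tr}E(\mathsf K\mathsf y\mathsf y^\top\mathsf G)$ into three pairings. The first is $b^\top E(\mathsf G\mathsf y)=sd$, which cancels $\operatorname{tr}\dot b$. Hence $\operatorname{tr}\mathcal A=2(I_1+I_2)$, where $\widetilde H=C^{-1}H$ and
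$$I_1=E\{(W^\top H)(W^\top\widetilde H)\}-d,\qquad I_2=\sum_{i,j,l}E(H_i\widetilde H_j\widetilde H_l)\operatorname{Cov}(W_iW_j,W_lW_1).$$

For $I_1$, use
$$W^\top H=W_1(\|W\|^2-1),\qquad W^\top\widetilde H=W_1\Big\{\frac{W_1^2-1}{c_1}+\sum_{j>1}\frac{W_j^2}{\gamma_4}\Big\}.$$
Taking expectations and applying (S13),
$$I_1=\frac{3(d+4)\gamma_6-(d+2)\gamma_4}{c_1}+\frac{(d-1)(d+4)\gamma_6}{\gamma_4}-2d\ \ge\ d(d+2)\gamma_4-2d.\tag{S15}$$

For $I_2$, write the covariance with Kronecker deltas as $\gamma_4(\delta_{il}\delta_{j1}+\delta_{jl}\delta_{i1})+(\gamma_4-1)\delta_{ij}\delta_{l1}$. This gives
$$I_2=\frac{(2\gamma_4-1)s}{c_1}+\frac{\gamma_4T_1}{c_1^2}+\frac{(d-1)T_2}{\gamma_4}\ \ge\ 0.\tag{S16}$$
Since $d(d+2)\gamma_4=E\|W\|^4$, we obtain $\operatorname{tr}\mathcal A\ge2(E\|W\|^4-2d)$. This is positive under (E).

Comparing eigenvalues gives $\|\operatorname{clip}_1(z\mathsf K)\mathsf y\|\ge\min(z,1)\|\operatorname{clip}_1(\mathsf K)\mathsf y\|$. Because $\mathcal B\ne0$, the last norm is not almost surely zero. Thus $\sqrt{n_*}\operatorname{tr}\Psi(z)\ge ck^2$.

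If no $m_0$ existed, there would be a sequence with $nr^2\to\infty$, $r^2/n\to0$ and $\operatorname{tr}\mathcal D_n\le0$. Along it, Theorem 3.1 gives
$$\operatorname{tr}\mathcal D_n\ge\lambda\operatorname{tr}\mathcal A+ck^2-o(1+k^2),$$
which is eventually positive. This contradiction completes the proof. ∎

### S4.3 Proof of Theorem 4.2

For Gaussian $W$, we have $\gamma_4=\gamma_6=1$, $c_1=2$, $T_1=8$, $T_2=2$ and $s=2(d+1)$. Equations (S14)–(S16) give $a_\parallel=4(d+1)^2$, $I_1=(d+1)^2$ and $I_2=3d+1$. Hence $\operatorname{tr}\mathcal A=2(d^2+5d+2)$, and $a_\perp=-2d$.

For $\mathcal B$, use $E(W_1^2-1)^4=60$ and $EW_1^2(W_1^2-1)^2=10$. Along $v$, the three terms of (S12) have eigenvalues $4(d+1)^2$, $10d+18$ and $4d+12$. On the orthogonal complement they have eigenvalues $0$, $3d+7$ and $4$. Summing gives the stated matrix, with $\operatorname{tr}\mathcal B=7d^2+30d+23$.

For real $x$, we have $x^2-x^4/4\le\min(x^2,1)\le|x|$. Applying this to the eigenvalues of $z\mathsf K$ gives
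$$z\operatorname{tr}\mathcal B-\tfrac14z^3E\|\mathsf K^2\mathsf y\|^2\le\operatorname{tr}\Psi(z)\le(E\|\mathsf y\|^2\operatorname{tr}\mathcal B)^{1/2}\le cd^{3/2}.$$
For each unit vector $w$, the variable $w^\top\mathsf Kw$ is centered Gaussian with variance at most $E(w^\top H)^4$, which is bounded by an absolute constant. A union bound over a $1/4$-net of the sphere gives $E\|\mathsf K\|^8\le cd^4$. Hence $E\|\mathsf K^2\mathsf y\|^2\le cd^3$. Taking $z$ to be a small absolute multiple of $d^{-1/2}$ proves the lower bound. ∎

## S5 Plug-in strengths

*Proof of Theorem 4.3.* Fix $\mu\ne0$. The localization in Section S1.3 is uniform in the strength, so it applies to $\widehat\lambda$. On $\mathcal G$, continuous differentiability gives
$$\widehat\lambda-\ell_0(\mu)=\varepsilon\nabla\ell_0(\mu)^\top u+\varepsilon\nu_n+o(1)\,O_*(\varepsilon),$$
where $\nu_n=O_*(1)$ depends only on the designs and residuals.

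Since $\partial_\lambda(\lambda\mathsf M_\lambda^{-1})=\mathsf M_\lambda^{-1}\mathsf M_0\mathsf M_\lambda^{-1}$, equations (S1) and (S4) give, uniformly in $|\lambda|\le1$,
$$\partial_\lambda\widehat\beta_\lambda=-\varepsilon^2r\,\mathsf K_n(e)\mathsf y_n+O_*(\varepsilon^3).$$
Selection therefore adds an $O_*(\varepsilon^3)$ displacement to the fit with fixed strength $\ell_0(\mu)$. The error of that fit is $\varepsilon u+O_*(\varepsilon^2)$, so only the product with $\varepsilon u$ affects the limit.

The term containing $\nu_n$ has mean zero by symmetry in $u$. The gradient term contributes $-\operatorname{sym}\{rb\,\nabla\ell_0(\mu)^\top\}$, and $rb=s\mu$. Adding the fixed-strength limit from Theorem 3.1 proves (4.1).

Now suppose that $\ell_0(\mu_0)>0$ for some $\mu_0\neq0$ and that (4.1) is nonpositive at every $\mu\ne0$. Let $q$ be the largest eigenvalue of $Q$. By continuity, we may assume that $\mu_0$ has a nonzero component in its eigenspace. For $x\ge0$, put $\mu(x)=\exp(xQ)\mu_0$ and $l(x)=\ell_0\{\mu(x)\}$. Let $a_Q(x)$ be $\operatorname{tr}(Q\mathcal A)$ in the direction of $\mu(x)$.

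Dropping the nonnegative quadratic term in (4.1) gives $2s\,l'(x)\ge a_Q(x)l(x)$. Hence
$$l(x)\ge l(0)\exp\Big\{\frac1{2s}\int_0^xa_Q(x')\,dx'\Big\}.$$
The direction of $\mu(x)$ approaches the top eigenspace, so $a_Q(x)\to qa_\parallel+(\operatorname{tr}Q-q)a_\perp$. Since $0\le\operatorname{tr}Q-q\le(d-1)q$, this limit lies between $qa_\parallel$ and $q\operatorname{tr}\mathcal A$. Both are positive, by (S14) and Theorem 4.1. Thus $l(x)\to\infty$, contradicting $\ell_0\le1$. ∎

For the negative rule in Section 4.3, $\ell_0=-1/\{7(1+r^2)\}$. With $Q=I$, the limit (4.1) is
$$-\frac{(1+r^2)\operatorname{tr}\mathcal A+4sr^2-r^2\operatorname{tr}\mathcal B/7}{7(1+r^2)^2}.$$
It is negative for Gaussian designs because $\operatorname{tr}\mathcal B<7\operatorname{tr}\mathcal A$.
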